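\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\allowdisplaybreaks

\title[Time-uniform large deviations of nonlinear filters]{The sharp mixing condition for time-uniform large deviations of nonlinear filters of McKean--Vlasov signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

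\begin{abstract}
Qiao and Zhu proved a large deviation principle, on a fixed time interval, for the filter of a Lipschitz McKean--Vlasov signal observed through a bounded sensor in independent noise, as the signal-to-noise ratio $\e$ tends to zero. We determine how far it extends in time. For a $\beta$-mixing signal, the principle holds in total variation, uniformly in time and for every bounded sensor, if and only if $t^{-1/2}\log\beta(t)\to-\infty$. It then holds for whole paths of length $e^{o(1/\e)}$. For stationary systems this length is optimal, and the same condition characterizes the large deviation principle for the stationary filter. For a Brownian particle with a confining drift of order $|x|^{\alpha-1}$, $0<\alpha<1$, the condition means $\alpha>2/3$. For $\alpha\le 2/3$ we give a smooth bounded sensor for which a deviation of fixed size has, at the worst time, probability $\exp(-\Theta(\e^{-\alpha/(2-2\alpha)}))$.
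\end{abstract}

\maketitle

\section{Introduction}

The nonlinear filter is the conditional law of a hidden signal given noisy observations of it. When the signal-to-noise ratio $\e$ is small, a unit of time carries little information, and the filter is usually close to the unconditional law of the signal. A filter may, however, run for much longer than $1/\e$. This paper asks whether a long record of weak observations can move the filter more easily than a short one. The signal is the solution of a McKean--Vlasov stochastic differential equation.

Large deviation principles (LDPs) measure the cost of such a move. At small signal-to-noise ratio they were proved by Maroulas and Xiong \cite{MX} for fractional noise, by Maroulas, Pan and Xiong \cite{MPX} for L\'evy noise, and by Qiao and Zhu \cite{QZ} for McKean--Vlasov signals. These results concern a fixed time interval, as do the small-noise results of \cite{PZ,RBA}. For the stationary filter of a finite Markov chain in strong noise, Chigansky \cite{Ch} described the concentration around the invariant law. Sufficient conditions for the LDP of stationary measures of other small-noise equations can be found in \cite{BFZ,LLSW}.

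We know of no earlier LDP at small signal-to-noise ratio that is uniform in time, or that covers the stationary filter. We keep the Lipschitz coefficients and bounded measurable sensors of \cite{QZ}, work in total variation, and assume that the mixing coefficient $\beta(t)$ of the signal tends to zero. Theorem \ref{T1} shows that the LDP of \cite{QZ} for the normalized filter is uniform in time, for every sensor, exactly when
\begin{equation}\tag{M}\label{M}
\lim_{t\to\infty}t^{-1/2}\log\beta(t)=-\infty .
\end{equation}
It then holds on all windows of length $e^{o(1/\e)}$. Theorem \ref{T2} treats stationary systems. It shows that this length is optimal, and that \eqref{M} also characterizes the LDP for the stationary filter. Theorem \ref{T3} gives diffusions on both sides of the threshold and finds the speed that replaces $1/\e$ below it.

The square root has a simple origin. A control of size $t^{-1/2}$ acting for a time $t$ has unit energy, yet it can multiply the weight of a signal path by $e^{\sqrt t}$. A similar balance produces the critical exponent $1/2$ in Lacoin's work on disordered pinning \cite{La}. The harder direction is sufficiency, since \eqref{M} does not imply exponential mixing. We control the memory of the filter up to times of order $\e^{-2}$ by Gaussian estimates, one dyadic scale at a time. Beyond that scale these estimates fail, and we use the fact that posterior probabilities average to prior ones. The proof adapts the two-copy argument of \cite{KV,DFMP} and the Cantor-type blocking of \cite{MPR}.

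Section \ref{S2} collects notation and standard tools, and Section \ref{S3} sets up the filtering problem. The three theorems are stated in Section \ref{S4} and proved in Sections \ref{S5}, \ref{S6} and \ref{S7}.

The letters $c$ and $C$ stand for positive constants that may differ between occurrences. Numbered constants keep their values.

\section{Preliminaries}\label{S2}

This section fixes notation and recalls the facts from large deviation theory that we use.

\subsection{Notation}
Let $\cP$ be the set of probability measures on $\R^d$, with the distance $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$. We write $\la x\ra=(1+|x|^2)^{1/2}$, $|I|$ for the length of an interval $I$, and $\|\psi\|_2$ for the $L^2$ norm in time. A \emph{dyadic} integer is a power of $2$.

If $f,g\ge0$ have positive finite integrals under a measure $P$, then
\begin{equation}\label{norm}
\Big\|\frac{fP}{P(f)}-\frac{gP}{P(g)}\Big\|\le\frac{P(|f-g|)}{P(g)} .
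\end{equation}
If $P,P'$ are probability measures and $H$ denotes relative entropy, then
\begin{equation}\label{ent}
\log P(A)\ge-\frac{H(P'|P)+\log2}{P'(A)} .
\end{equation}

\subsection{Two general results on large deviations}
As in \cite{QZ}, a \emph{rate function} has compact level sets, and every LDP has speed $1/\e$. If $\mathcal I$ is a rate function on a Polish space and
$\e\log\E e^{-G(Z^\e)/\e}\to-\inf(G+\mathcal I)$ for all bounded Lipschitz $G$, then $Z^\e$ satisfies the LDP with rate function $\mathcal I$ \cite[Section 1.2]{DE}.

For a Brownian motion $W$ on a bounded interval and a bounded Borel functional $F$, the formula of Bou\'e and Dupuis \cite{BD} reads
\begin{equation}\label{BD}
-\e\log\E e^{-F(W)/\e}=\inf_u\E\Big[\frac12\|u\|_2^2+F\Big(W+\e^{-1/2}\int_0^\cdot u_v\,\dd v\Big)\Big].
\end{equation}
The infimum is over progressively measurable $u$ with $\E\|u\|_2^2<\infty$.

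\section{The nonlinear filter and the mixing coefficient}\label{S3}

Here we put the model of \cite{QZ} on the half-line and define the quantities that appear in the theorems.

\subsection{The McKean--Vlasov signal-observation system}
On a probability space $(\Omega,\mathscr F,\Q)$, let $X_0\in L^2$ and two Brownian motions $B,W$ be independent. The signal takes values in $\R^d$ and solves
\[
\dd X_t=b_1(t,X_t,\mu_t)\,\dd t+\sigma_1(t,X_t,\mu_t)\,\dd B_t,\qquad \mu_t=\mathrm{Law}(X_t),\quad t\ge0 .
\]
We assume:
\begin{enumerate}
\item[$(\mathbf H)$] The coefficients $b_1,\sigma_1$ are Borel. Locally uniformly in $t$, they are Lipschitz and of linear growth in $(x,\mu)$, for the $2$-Wasserstein distance.
\end{enumerate}
Once the flow $(\mu_t)$ is inserted in the coefficients, $X$ is a Markov process. Its kernels $P_{s,t}(x,\cdot)$ are weakly continuous in $(s,t,x)$.

A \emph{sensor} is a Borel map $h:[0,\infty)\times\R^d\to\R^m$ with $|h|\le1$, where $m\ge1$ is the dimension of $W$. The observation is
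\[
Y_t=\sqrt\e\int_0^th(v,X_v)\,\dd v+W_t .
\]
This is equivalent to the observation in \cite{QZ}, with $h(t,x)=\sigma_2^{-1}(t)b_2(t,x,\mu_t)$. Any other bound on $h$ reduces to $1$ by rescaling $\e$.

\subsection{The filter and the controlled filter}
Let $\bP$ be the law of $X$ on path space. The symbol $\bE$ integrates a path $\omega$ against $\bP$ and leaves $X$ and $W$ fixed. For $s\le t$ and $\psi\in L^2([0,\infty);\R^m)$, define the \emph{weights}
\begin{align*}
L^\e_{s,t}(\omega)&=\exp\Big(\sqrt\e\int_s^th(v,\omega_v)\cdot\dd Y_v-\frac\e2\int_s^t|h(v,\omega_v)|^2\dd v\Big),\\
L^\psi_{s,t}(\omega)&=\exp\Big(\int_s^th(v,\omega_v)\cdot\psi_v\,\dd v\Big).
\end{align*}
For either weight, let $\Pi_{s,t}=L_{s,t}\bP/\bE L_{s,t}$, let $\pi_{s,t}$ be its marginal at time $t$, and put $\pi_t=\pi_{0,t}$. A superscript $\e$ or $\psi$ specifies the weight.

Let $\sY_{s,t}$ be generated by the increments of $Y$ on $[s,t]$. By the Kallianpur--Striebel formula, $\Pi^\e_{s,t}$ is the conditional law of $X$ given $\sY_{s,t}$. The filter of \cite{QZ} is $\pi_t^\e\otimes\delta_{\mu_t}$, and we drop the deterministic factor. Likewise, $\pi^\psi$ is the solution of the controlled Kushner--Stratonovich equation constructed in \cite[Lemmas 5.2 and 6.1]{QZ}. With $\hat h_v=\pi^\e_v(h(v,\cdot))$, the Zakai equation for the total mass gives \cite[Chapter 3]{BC}
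\begin{equation}\label{mass}
\log\bE L^\e_{0,t}=\sqrt\e\int_0^t\hat h_v\cdot\dd Y_v-\frac\e2\int_0^t|\hat h_v|^2\dd v .
\end{equation}

Replacing $W$ by $W+\e^{-1/2}\int u$, as in \eqref{BD}, replaces $L^\e$ by $L^\e L^u$. We denote the resulting filter by $\pi^{\e,u}$. By \eqref{norm},
\begin{equation}\label{shift}
\|\pi^{\e,u}_{s,t}-\pi^u_{s,t}\|\le e^{2\sqrt{t-s}\,\|u\|_2}\,\bE|L^\e_{s,t}-1| .
\end{equation}
For $u=0$ the left side is $\|\pi^\e_{s,t}-\mu_t\|$.

\subsection{The mixing coefficient}
Set
\[
\beta(t)=\sup_{s\ge0}\int\|P_{s,s+t}(x,\cdot)-\mu_{s+t}\|\,\mu_s(\dd x).
\]
This function is nonincreasing. The signal is \emph{$\beta$-mixing} if $\beta(t)\to0$. Suppose that $U\in[0,a]$ depends on $X$ and the increments of $W$ before time $s$, and that $U'\in[0,a']$ depends on them after time $s+t$. Conditioning on $W$ and using the Markov property gives
\begin{equation}\label{cov}
\E[UU']\le\E U\,\E U'+aa'\beta(t).
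\end{equation}

\section{The time-uniform large deviation principles}\label{S4}

In this section we define uniformity in time and state the main results.

Let $J\subset[0,\infty)$ be a compact interval, possibly a point. Equip the maps $J\to\cP$ with the distance $d_J(\zeta,\zeta')=\sup_{t\in J}\|\zeta_t-\zeta'_t\|$. The rate function of \cite[Theorem 4.3]{QZ} is $\zeta\mapsto\inf\{\frac12\|\psi\|_2^2:\pi^\psi=\zeta\}$. The error in the corresponding Laplace principle on $J$ is
\[
\cE_K(\e,J)=\sup_G\Big|\e\log\E e^{-G(\pi^\e)/\e}+\inf_\psi\Big\{G(\pi^\psi)+\frac12\|\psi\|_2^2\Big\}\Big|.
\]
Here $G$ ranges over the functions with values in $[0,K]$ that are $K$-Lipschitz for $d_J$. The infimum may be restricted to $\|\psi\|_2^2\le2K$. The variable $G(\pi^\e)$ is measurable, being a continuous function of the continuous $L^1(\bP)$-valued process $L^\e_{0,\cdot}$.

\begin{definition}
The \emph{time-uniform LDP} holds if $\sup_{T\ge0}\cE_K(\e,\{T\})\to0$ as $\e\to0$, for every $K$.
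\end{definition}

This is the equicontinuous uniform Laplace principle of Salins \cite{Sa}, with Lipschitz test functions and the time $T$ as parameter.

\begin{theorem}\label{T1}
Assume $(\mathbf H)$ and $\beta(t)\to0$. The following are equivalent.
\begin{enumerate}
\item[(a)] Condition \eqref{M} holds.
\item[(b)] For every sensor, every $K$, and all $S_\e\ge0$ with $\e\log(1+S_\e)\to0$,
\[
\lim_{\e\to0}\ \sup_{|J|\le S_\e}\cE_K(\e,J)=0 .
\]
\item[(c)] The time-uniform LDP holds for every sensor with values in $[0,1]$.
\end{enumerate}
\end{theorem}

Call the system \emph{stationary} if $b_1,\sigma_1$ do not depend on $t$ and $\mu_t\equiv\mu$. In that case we only consider sensors that do not depend on $t$, and we extend all processes to negative times. The \emph{stationary filter} $\pi^\e_*$ is the conditional law of $X_0$ given $\sY_{-\infty,0}$. For small $\e$ it is the limit in law of $\pi^\e_T$, and it belongs to the Polish space $\cP_\mu=\{\nu\in\cP:\nu\ll\mu\}$ (Lemma \ref{stat}).

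\begin{theorem}\label{T2}
Assume $(\mathbf H)$ and $\beta(t)\to0$, and let the system be stationary.
\begin{enumerate}
\item[(i)] Suppose that \eqref{M} holds. For every sensor and every $\psi\in L^2((-\infty,0];\R^m)$, the limit $\pi_*^\psi=\lim_{n\to\infty}\pi^\psi_{-n,0}$ exists in $\cP_\mu$. Moreover, $\pi^\e_*$ satisfies the LDP on $\cP_\mu$ with rate function
\[
V(\nu)=\inf\{\tfrac12\|\psi\|_2^2:\pi_*^\psi=\nu\}.
\]
\item[(ii)] If \eqref{M} fails, there is a sensor with values in $[0,1]$ for which $\pi_*^\e$ does not satisfy the LDP on $\cP_\mu$ with any rate function.
\item[(iii)] Suppose that \eqref{M} holds and $h$ is not $\mu$-a.e.\ constant. For every $a>0$ there is $K$ such that $\liminf_{\e\to0}\cE_K(\e,[0,e^{a/\e}])\ge1$.
\end{enumerate}
\end{theorem}

The last theorem concerns the following class of signals, where $0<\alpha<1$.
\begin{enumerate}
\item[$(\mathbf H_\alpha)$] The matrix $\sigma_1$ is the identity, $\E e^{c|X_0|^\alpha}<\infty$, and for all $t,x,\mu$,
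\[
|b_1(t,x,\mu)|\le C\la x\ra^{\alpha-1},\qquad x\cdot b_1(t,x,\mu)\le C-c\la x\ra^\alpha .
\]
\end{enumerate}
An example is $X_0=x_0$ with $b_1(x,\mu)=-\big(2+\int\sin y_1\,\mu(\dd y)\big)\la x\ra^{\alpha-2}x$.

\begin{theorem}\label{T3}
Assume $(\mathbf H)$ and $(\mathbf H_\alpha)$. Then $\beta(t)\to0$, and \eqref{M} holds if and only if $\alpha>2/3$.

Let $\alpha\le2/3$ and $h(x)=\la x\ra^{-2}$. Then the time-uniform LDP fails. For every $\delta\in(0,1)$ there are $c,C>0$ such that, for small $\e$,
\begin{equation}\label{speed}
\exp\big(-C\e^{-\frac{\alpha}{2-2\alpha}}\big)\le\sup_{T\ge0}\Q\big(\|\pi_T^\e-\mu_T\|>\delta\big)\le\exp\big(-c\e^{-\frac{\alpha}{2-2\alpha}}\big).
\end{equation}
The upper bound is valid for every sensor. For $h(x)=\la x\ra^{-2}$ and any $R$, the lower bound also holds for the event $\{\pi^\e_T(|x|\le R)\le\delta\}$, with $C$ depending on $R$.
\end{theorem}

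For $\alpha<2/3$ the power $\alpha/(2-2\alpha)$ is less than $1$. The last assertion then shows that exponential tightness at speed $1/\e$ is not uniform in time, even in the weak topology used in \cite{QZ}.

\section{Proof of Theorem \ref{T1}}\label{S5}

We first approximate the filter by one with finite memory, which gives sufficiency. We then derive \eqref{M} from the LDP for one particular sensor. Throughout, fix an integer $\ell\ge1$ with $\beta(\ell)\le1/200$.

\subsection{Approximation by a filter with finite memory}
For a weight $L$ and a compact interval $I$, put
\[
\Gamma(I)=\frac12\log\bE\exp\Big(2\sup_{s\le t,\ s,t\in I}|\log L_{s,t}|\Big).
\]
For $s\le t$ in $I$, Jensen's inequality gives
\begin{equation}\label{gam}
(\bE L_{s,t}^2)^{1/2}\le e^{\Gamma(I)},\qquad \bE L_{s,t}\ge e^{-\Gamma(I)},\qquad\bE|L_{s,t}-1|\le e^{\Gamma(I)}-1 .
\end{equation}
Clearly $\Gamma^\psi(I)\le|I|^{1/2}\|\psi1_I\|_2$. For the random weight,
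\[
\Gamma^\e(I)\le\bar\Gamma(I):=\frac32\e|I|+\frac12\log\bE e^{4M_I},\qquad
M_I(\omega)=\sup_{t\in I}\Big|\sqrt\e\int_{\min I}^th(v,\omega_v)\cdot\dd W_v\Big| .
\]
The variable $\bar\Gamma(I)$ depends only on the increments of $W$ on $I$.

\begin{lemma}\label{gauss}
If $|I|\le r$ and $x\ge16\e r$, then $\Q(\bar\Gamma(I)>x)\le4e^{-x^2/(32\e r)}$.
\end{lemma}
\begin{proof}
Take $q=x/(4\e r)\ge4$. On the event considered, $\bE e^{4M_I}>e^x$, so $\bE e^{qM_I}>e^{qx/4}$. For each $\omega$, the reflection principle gives $\E e^{qM_I(\omega)}\le4e^{q^2\e r/2}$. Fubini's theorem and Markov's inequality finish the proof.
\end{proof}

The next lemma uses the hypothesis
\begin{equation}\label{rate}
\beta(t)\le e^{-\lambda t^\gamma}\ \text{ for all large }t,\qquad\text{where }\lambda>0,\ \ 0<\gamma\le\tfrac12 .
\end{equation}
It is a simple case of the method of \cite{MPR}. We include the proof because we need the dependence on $\lambda$.

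\begin{lemma}\label{dev}
Assume \eqref{rate}. Let $I_1,\dots,I_n$ be consecutive intervals of length at least $1$. Let $\xi_k\in[0,1]$ depend on $X$ and the increments of $W$ on $I_k$, with $\E\xi_k\le1/16$. There is $n_0=n_0(\beta,\lambda,\gamma)$ such that, for dyadic $n\ge n_0$,
\[
\Q\Big(\sum_{k=1}^n\xi_k>\frac n8\Big)\le e^{-\lambda n^\gamma/640}.
\]
\end{lemma}
\begin{proof}
Put $\theta=\lambda n^{\gamma-1}/20$. Let $\Lambda_j\ge0$ be the maximum of $\log\E\exp(\theta\sum\xi_k)$ over runs of $j$ consecutive indices. Let $j_0$ be the least dyadic integer with $j_0\ge n^{1/4}$. Since $\theta j_0\to0$, convexity gives
\[
\Lambda_{j_0}\le(e^{\theta j_0}-1)/16=(1/16+o(1))\theta j_0 .
\]

For dyadic $j\in[j_0,n/2]$, let $g=\lceil j^2/(25n)+\sqrt j\,\rceil$. Then $g\le j$ for large $n$. Since $1/\gamma\ge2$, we have $g\ge5^{-1/\gamma}j(j/n)^{1/\gamma-1}$, that is, $\lambda g^\gamma\ge4\theta j$. In a run of length $2j$, bound the last $g$ terms of the first half by $1$, and apply \eqref{cov} to the two remaining groups. This gives
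$e^{\Lambda_{2j}}\le e^{\theta g}(e^{2\Lambda_j}+e^{2\theta j}\beta(g))$. Hence
\[
\frac{\Lambda_{2j}}{2\theta j}\le\frac{\Lambda_j}{\theta j}+\frac g{2j}+\frac{e^{-\lambda g^\gamma/2}}{2\theta j}.
\]
Summing over $j$ and using $g\ge n^{1/8}$, we obtain
$\Lambda_n/(\theta n)\le\frac1{16}+\frac1{50}+o(1)\le\frac3{32}$ for large $n$. Markov's inequality yields the bound $e^{-\theta n/32}$.
\end{proof}

A \emph{block} is an interval of length $2\ell$. For a given weight, a block $I$ is \emph{good} if $\Gamma(I)\le1/200$, and \emph{bad} otherwise.

\begin{lemma}\label{forget}
To each block $I=[u,u+2\ell]$ one can attach $\xi_I(\omega)\in[0,1]$, depending only on $(\omega_u,\omega_{u+2\ell})$ and on the weight within $I$, with the following properties.
\begin{enumerate}
\item[(i)] If $I$ is good, then $\bE\xi_I\le1/20$ and $\Pi_{u,u+2\ell}(\xi_I)\le1/20$.
\item[(ii)] Let $I_1,\dots,I_n$ be consecutive blocks with union $[u,v]$, and let $D=\{\omega:\sum_k\xi_{I_k}(\omega)>n/4\}$. For $s,s'\le u$ and $t\ge v$,
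\[
\|\pi_{s,t}-\pi_{s',t}\|\le e^{-n/2}+\Pi_{s,t}(D)+\Pi_{s',t}(D).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Set $\sK_{s,t}(x,A)=\bE[L_{s,t}1_A(\omega_t)\mid\omega_s=x]$. By the Markov property, $\sK_{s,v}\sK_{v,t}=\sK_{s,t}$. Such relations hold for $\mu_s$-almost every starting point, which is all we need.

\textbf{Step 1. A minorant of rank one.} Put $u_i=u+i\ell$. For $i=1,2$, take the density of the absolutely continuous part of $\mu_{u_{i-1}}(\dd x)\sK_{u_{i-1},u_i}(x,\dd y)$ with respect to $\mu_{u_{i-1}}\otimes\mu_{u_i}$. Let $q_i$ be the minimum of this density and $1$. The integral of $1-q_i$ is the largest amount by which the product measure exceeds the other measure on a set. Comparing both with the $\bP$-law of $(\omega_{u_{i-1}},\omega_{u_i})$ gives
\[
\iint(1-q_i)\,\dd\mu_{u_{i-1}}\dd\mu_{u_i}\le\eta:=\beta(\ell)+e^{\Gamma(I)}-1 .
\]
Let $a(x)=\int(1-q_1(x,z))\mu_{u_1}(\dd z)$ and $a'(y)=\int(1-q_2(z,y))\mu_{u_1}(\dd z)$. Since $q_1q_2\ge q_1+q_2-1$,
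\begin{align*}
\sK_{u_0,u_2}(x,\dd y)&\ge(1-a(x)-a'(y))^+\mu_{u_2}(\dd y)\\
&\ge(1-2a(x))^+(1-2a'(y))^+\mu_{u_2}(\dd y)=:\sR(x,\dd y).
\end{align*}
Define $\xi_I=1-(\dd\sR/\dd\sK_{u_0,u_2})(\omega_{u_0},\omega_{u_2})$. For $L=L^\e$, all densities can be chosen jointly measurable in the space variables and the increments of $Y$ on $I$.

By construction, $\bE[(1-\xi_I)L_{u_0,u_2}]\ge1-4\eta$. On a good block, $e^{\Gamma(I)}-1<0.0051$ and $4\eta<0.041$. Together with \eqref{gam}, this proves (i).

\textbf{Step 2. Two copies.} Write $\sK_k,\sR_k,\xi_k$ for the objects attached to $I_k$. Given $0\le f\le1$, let
\[
F=\sK_{v,t}f\otimes\sK_{v,t}1-\sK_{v,t}1\otimes\sK_{v,t}f .
\]
Then $F$ is antisymmetric, $|F|\le(\sK_{v,t}1)^{\otimes2}$, and
\[
\pi_{s,t}(f)-\pi_{s',t}(f)=\frac{(\mu_s\sK_{s,u}\otimes\mu_{s'}\sK_{s',u})\,\sK_1^{\otimes2}\cdots\sK_n^{\otimes2}F}{\bE L_{s,t}\ \bE L_{s',t}} .
\]
The kernel $\sK_k^{\otimes2}$ preserves antisymmetry. The kernel $\sR_k^{\otimes2}$ annihilates antisymmetric functions, because $\sR_k$ has rank one. We may therefore replace each $\sK_k^{\otimes2}$ by the nonnegative kernel $\sK_k^{\otimes2}-\sR_k^{\otimes2}$. Its density with respect to $\sK_k^{\otimes2}$ is
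\[
1-(1-\xi_k(\omega))(1-\xi_k(\omega'))\le1\wedge e^{\xi_k(\omega)+\xi_k(\omega')-1}.
\]
The product of these densities is at most $1$, and it is at most $e^{-n/2}$ if $\omega,\omega'\notin D$. Integrating it against $\Pi_{s,t}\otimes\Pi_{s',t}$ proves (ii).
\end{proof}

We will also evaluate $\xi_I$ at the true signal. Recall that $\Pi^\e_{u,u+2\ell}$ is a conditional law of $X$. By Lemma \ref{gauss} there is thus $\e_0=\e_0(\ell)>0$ such that
\begin{equation}\label{true}
\E\xi_I(X)=\E\,\Pi^\e_{u,u+2\ell}(\xi_I)\le\tfrac1{20}+\Q(I\text{ is bad})\le\tfrac1{16},\qquad\e\le\e_0 .
\end{equation}

For dyadic $n$, define the filter with finite memory by
\[
\pi^{[n]}_t=\pi_{(\lfloor t\rfloor-2\ell n)^+,\,t}.
\]

\begin{lemma}\label{memory}
\textup{(i)} Under \eqref{M}, for every $K$,
\[
\lim_{n\to\infty}\ \sup_{\|\psi\|_2\le K}\ \sup_{t\ge0}\|\pi^\psi_t-\pi_t^{\psi,[n]}\|=0 .
\]
\textup{(ii)} Assume \eqref{rate}. There is $c_0=c_0(\ell,\gamma)>0$ with the following property. Given $\delta>0$ and any sufficiently large dyadic $n$, for all small $\e$,
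\[
\sup_{j=0,1,\dots}\Q\Big(\sup_{j\le t<j+1}\|\pi_t^\e-\pi_t^{\e,[n]}\|>\delta\Big)\le\exp\big(-c_0(\lambda\e^{-\gamma})^{1/(1-\gamma)}\big).
\]
\end{lemma}
\begin{proof}
Fix $j$ and let $t$ range over $[j,j+1)$. No bound below depends on $j$. Put $x_k=\lambda k^\gamma/5120$, so that the bound in Lemma \ref{dev} for $k$ terms is $e^{-8x_k}$. If $2\ell k\ge j$, then $\pi_t^{[k]}=\pi_t$. We therefore only consider dyadic $k\ge n_0$ with $2\ell k<j$.

\textbf{Step 1. One scale.} Cut $[j-2\ell k,j]$ into $k$ blocks, and let $D_k$ be the corresponding set in Lemma \ref{forget}. Put $J_k=[(j-4\ell k)^+,j+1]$, so that $|J_k|\le5\ell k$. Call $k$ \emph{regular} if at most $k/8$ of the blocks are bad and $\Gamma(J_k)\le x_k$.

Let $k$ be regular. Freeze the weight and apply Lemma \ref{dev} under $\bP$, with $\xi_I$ replaced by $0$ on bad blocks. This gives $\bP(D_k)\le e^{-8x_k}$. By the Cauchy--Schwarz inequality and \eqref{gam}, $\Pi_{s,t}(D_k)\le e^{2x_k-4x_k}$ whenever $[s,t]\subset J_k$. Lemma \ref{forget} now yields
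\begin{equation}\label{scale}
\sup_t\|\pi_t^{[k]}-\pi_t^{[2k]}\|\le e^{-k/2}+2e^{-2x_k}.
\end{equation}
The right side is summable over dyadic $k$.

\textbf{Step 2. Proof of (i).} Take $\gamma=1/2$ and $\lambda=5120K\sqrt{5\ell}$, which \eqref{M} allows. If $\|\psi\|_2\le K$, then $\Gamma^\psi(J_k)\le x_k$, and at most $2\ell(200K)^2$ of the blocks are bad. So all large $k$ are regular, and (i) follows by summing \eqref{scale}.

\textbf{Step 3. Intermediate scales.} Let $N$ be the largest dyadic integer with $x_N\ge80\e\ell N$. For small $\e$, and up to factors depending only on $\ell$ and $\gamma$,
\[
N\asymp(\lambda/\e)^{1/(1-\gamma)},\qquad x_N\asymp(\lambda\e^{-\gamma})^{1/(1-\gamma)} .
\]
Both $x_k/k$ and $x_k^2/k$ are nonincreasing. For $k\le N$, Lemma \ref{gauss} therefore gives
\[
\Q(\Gamma^\e(J_k)>x_k)\le4\exp\Big(-\frac{x_k^2}{160\e\ell k}\Big)\le4e^{-x_N/2}.
\]
The events $\{\bar\Gamma(I)>1/200\}$ for the $k$ blocks are independent, and each has probability at most $4e^{-c/\e}$. Hence, for small $\e$, more than $k/8$ blocks are bad with probability at most
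\[
2^k(4e^{-c/\e})^{k/8}\le e^{-ck/(16\e)} .
\]
Since $\gamma\le1/2$, we have $x_N=O(1/\e)$. If $n$ is large, the last bound is therefore at most $e^{-x_N}$ for all $k\ge n$. Enlarge $n$ so that the right sides of \eqref{scale} for $k\ge n$ sum to at most $\delta/2$. Then
\begin{equation}\label{mid}
\Q\Big(\sup_t\|\pi_t^{\e,[n]}-\pi_t^{\e,[N]}\|>\frac\delta2\Big)\le5(\log_2N)\,e^{-x_N/2}.
\end{equation}

\textbf{Step 4. The remote past.} We may assume $2\ell N<j$. The random set $D_N$ is determined by $\sY_{j-2\ell N,j}$. For $s=0$ and for $s=j-2\ell N$, the process
\[
\Pi^\e_{s,t}(D_N)=\Q(X\in D_N\mid\sY_{s,t}),\qquad t\ge j,
\]
is thus a continuous martingale. By \eqref{true} and Lemma \ref{dev}, its mean is at most $e^{-8x_N}$. For small $\e$, Doob's inequality and Lemma \ref{forget} give
\[
\Q\Big(\sup_t\|\pi_t^\e-\pi_t^{\e,[N]}\|>\frac\delta2\Big)\le\frac{12}\delta e^{-8x_N}.
\]
Combining this with \eqref{mid} proves (ii).
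\end{proof}

\begin{lemma}\label{finite}
Define $\cE_K^{[n]}$ as $\cE_K$, with $\pi^{\e,[n]}$ and $\pi^{\psi,[n]}$ in place of $\pi^\e$ and $\pi^\psi$. If $\e\log(1+S_\e)\to0$, then $\sup_{|J|\le S_\e}\cE_K^{[n]}(\e,J)\to0$ for all fixed $n$ and $K$.
\end{lemma}
\begin{proof}
Put $r=2\ell n+1$. Let $\Gamma_*$ be the maximum of $\bar\Gamma([(j-2\ell n)^+,j+1])$ over the integers $j=\lfloor t\rfloor$ with $t\in J$. There are at most $S_\e+2$ of them. Set
\[
\Delta=1\wedge\big(e^{2\sqrt{2Kr}}(e^{\Gamma_*}-1)\big).
\]
This variable depends only on $W$. By Lemma \ref{gauss} and a union bound, $\E\Delta\to0$ uniformly in $J$. By \eqref{shift},
\[
|G(\pi^{\e,u,[n]})-G(\pi^{u,[n]})|\le K\Delta\qquad\text{on }\{\|u\|_2^2\le2K\}.
\]

Let $v=\inf_\psi\{G(\pi^{\psi,[n]})+\frac12\|\psi\|_2^2\}$, so that $v\le K$. Apply \eqref{BD} conditionally on $X$. The integrand there is at least $v-K\Delta$ for every $u$: this follows from the last display if $\|u\|_2^2\le2K$, and from $G\ge0$ otherwise. Deterministic controls with $\|\psi\|_2^2\le2K$ show that the infimum is at most $v+K\E\Delta$. Therefore
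\[
e^{-(v+K\E\Delta)/\e}\le\E\big[e^{-G(\pi^{\e,[n]})/\e}\mid X\big]\le e^{-(v-K\E\Delta)/\e}.
\]
Taking expectations completes the proof.
\end{proof}

\subsection{Consequences of a time-uniform principle}
We say that a sensor satisfies (UI) if for all $K,\delta>0$ there is $R$ such that
\begin{equation}\tag{UI}
\pi_T^\psi(f)\le\delta+R\mu_T(f)\qquad\text{for all }T\ge0,\ \|\psi\|_2\le K,\ 0\le f\le1 .
\end{equation}

\begin{lemma}\label{ui}
The time-uniform LDP implies \textup{(UI)}.
\end{lemma}
\begin{proof}
Use the test functions $G(\nu)=(K^2+2)\min(1,\|\nu-\pi_T^\psi\|/\delta)$. There is one $\e$ such that $\E e^{-G(\pi^\e_T)/\e}\ge e^{-(K^2+1)/\e}$ for all $T$ and all $\|\psi\|_2\le K$. Hence
\[
\Q(\|\pi_T^\e-\pi_T^\psi\|<\delta)\ge e^{-(K^2+1)/\e}-e^{-(K^2+2)/\e}=:1/R .
\]
It follows that $\mu_T(f)=\E\pi_T^\e(f)\ge(\pi_T^\psi(f)-\delta)/R$.
\end{proof}

\begin{lemma}\label{avg}
Let $\beta(t)\to0$, and let $h$ take values in $[0,1]$ and satisfy \textup{(UI)}. For all $\eta,\lambda>0$ and all large $t$,
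\[
\sup_{s\ge0}\Q\Big(\Big|\int_s^{s+t}\big(h(v,X_v)-\E h(v,X_v)\big)\dd v\Big|\ge\eta t\Big)\le2e^{-\lambda\sqrt t}.
\]
\end{lemma}
\begin{proof}
Put $\delta=\eta/4$ and $K=\lambda/\delta$. Take $R$ from (UI), and choose $r$ with $R\beta(r)\le\delta$. Let $\theta=\pm K/\sqrt t$ and $\psi=\theta1_{[s,s+t]}$. For $v\ge r$, (UI) applied to $f(x)=\|P_{v-r,v}(x,\cdot)-\mu_v\|$ gives
\[
\|\pi^\psi_{v-r}P_{v-r,v}-\mu_v\|\le2\delta .
\]
By \eqref{norm}, $\|\pi^\psi_v-\pi^\psi_{v-r}P_{v-r,v}\|\le e^{|\theta|r}-1$. For $v<r$ the same bound holds for $\|\pi^\psi_v-\mu_v\|$. Thus $\sup_v\|\pi_v^\psi-\mu_v\|\le3\delta$ for large $t$, uniformly in $s$.

Differentiating $\log\bE L^\psi_{0,v}$ in $v$, we find
\begin{align*}
&\log\E\exp\Big(\theta\int_s^{s+t}\big(h(v,X_v)-\E h(v,X_v)\big)\dd v\Big)\\
&\qquad=\theta\int_s^{s+t}(\pi_v^\psi-\mu_v)(h(v,\cdot))\,\dd v\le3\delta K\sqrt t .
\end{align*}
Now apply Markov's inequality with each sign of $\theta$.
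\end{proof}

The sensor that detects slow mixing is
\[
h_*(v,x)=\|P_{v,v+\ell}(x,\cdot)-\mu_{v+\ell}\| .
\]
It is lower semicontinuous, hence Borel, and $\E h_*(v,X_v)\le1/200$. For a stationary system it does not depend on $v$.

\begin{lemma}\label{nec}
If $\beta(t)\to0$ and $h_*$ satisfies \textup{(UI)}, then \eqref{M} holds.
\end{lemma}
\begin{proof}
Fix $s$ and $t=2\ell n$. Take $U_1,\dots,U_n\in[0,1]$, and put $v_k=s+2\ell(k-1)+\ell U_k$ and $v_{n+1}=s+t$. Then $v_{k+1}-v_k\ge\ell$.

Construct two copies $X,X'$ of the signal at the times $s,v_1,\dots,v_{n+1}$. They are independent at time $s$, and each transition is maximally coupled. Put $\eta_k=h_*(v_k,X_{v_k})+h_*(v_k,X'_{v_k})$. Given the past at time $v_k$, the copies differ at time $v_{k+1}$ with probability at most $\eta_k1\{X_{v_k}\ne X'_{v_k}\}$. Since $ze^{1-z}\le1$, the sequence
\[
1\{X_{v_k}\ne X'_{v_k}\}\exp\sum_{i<k}(1-\eta_i)
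\]
is a supermartingale. With $Z=\sum_{k\le n}h_*(v_k,X_{v_k})$, it follows that
\[
\int\|P_{s,s+t}(x,\cdot)-\mu_{s+t}\|\,\mu_s(\dd x)\le\Q(X_{s+t}\ne X'_{s+t})\le e^{-n/2}+2\Q(Z>n/4).
\]

Now average over independent uniform variables $U_k$, independent of the signal. Given the signal, $Z$ is a sum of independent terms in $[0,1]$, with mean at most $\ell^{-1}\int_s^{s+t}h_*(v,X_v)\dd v$. By Lemma \ref{avg} with $\eta=1/200$, this is at most $n/50$ outside an event of probability $2e^{-\lambda\sqrt t}$. Hoeffding's inequality then gives, for every $\lambda$ and all large $n$,
\[
\beta(2\ell n)\le e^{-n/2}+2e^{-n/10}+4e^{-\lambda\sqrt{2\ell n}} .
\]
Since $\beta$ is nonincreasing, \eqref{M} follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
Clearly (b) implies (c). Lemmas \ref{ui} and \ref{nec} show that (c) implies (a).

Assume (a), and fix $K,\delta>0$. Condition \eqref{rate} holds with $\gamma=1/2$ and every $\lambda$. Choose $\lambda$ with $c_0\lambda^2\ge K+2$. By Lemma \ref{memory} there is $n$ such that $d_J(\pi^\psi,\pi^{\psi,[n]})\le\delta$ whenever $\|\psi\|_2^2\le2K$, and such that for small $\e$ and $|J|\le S_\e$,
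\[
\Q\big(d_J(\pi^\e,\pi^{\e,[n]})>\delta\big)\le(S_\e+2)e^{-(K+2)/\e}\le e^{-(K+1)/\e}.
\]
Both $\E e^{-G(\pi^\e)/\e}$ and $\E e^{-G(\pi^{\e,[n]})/\e}$ are at least $e^{-K/\e}$. So each is at most $2e^{K\delta/\e}$ times the other, and
\[
\cE_K(\e,J)\le\cE^{[n]}_K(\e,J)+2K\delta+\e\log2 .
\]
Apply Lemma \ref{finite} and let $\delta\to0$ to obtain (b).
\end{proof}

\section{Proof of Theorem \ref{T2}}\label{S6}

In this section the system is stationary, so $\pi_T^\e$ has the same law as $\pi^\e_{-T,0}$. We begin with the limit $T\to\infty$, for which \eqref{M} is not needed.

\begin{lemma}\label{stat}
Let $\beta(t)\to0$. For $\e\le\e_0$ we have $\pi_*^\e\in\cP_\mu$ almost surely. Moreover,
\[
\lim_{T\to\infty}\sup_{\e\le\e_0}\E\|\pi^\e_{-T,0}-\pi_*^\e\|=0,\qquad\lim_{\e\to0}\E\|\pi_*^\e-\mu\|=0 .
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{forget} on $[-2\ell n,0]$. For $T,T'\ge2\ell n$,
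\[
\E\|\pi^\e_{-T,0}-\pi^\e_{-T',0}\|\le e^{-n/2}+2\Q\Big(\sum_k\xi_{I_k}(X)>\frac n4\Big).
\]
By \eqref{true} and \eqref{cov}, the sum has mean at most $n/16$ and variance $o(n^2)$, uniformly in $\e\le\e_0$. So the densities $\dd\pi^\e_{-T,0}/\dd\mu$ are Cauchy in $L^1(\Q\otimes\mu)$, uniformly in $\e$. Martingale convergence identifies the limit as the density of $\pi^\e_*$. Finally, for fixed $T$, \eqref{shift} and Lemma \ref{gauss} give $\E\|\pi^\e_{-T,0}-\mu\|\to0$ as $\e\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
\textbf{(i)} By Lemma \ref{memory}(i) and stationarity, the sequence $\pi^\psi_{-n,0}$ is Cauchy, uniformly for $\psi$ in a ball of $L^2$. By bounded convergence, each map $\psi\mapsto\pi^\psi_{-n,0}$ is continuous from such a ball, with its weak topology, into $\cP_\mu$. The same is then true of $\psi\mapsto\pi_*^\psi$. Closed balls are weakly compact, so $V$ is a rate function.

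After adding a constant, a bounded Lipschitz function on $\cP_\mu$ extends to an admissible test function $G$ on $\cP$, for some $K$. Let $T\to\infty$ through the integers. Lemma \ref{stat} gives
\[
\big|\e\log\E e^{-G(\pi_*^\e)/\e}+\inf(G+V)\big|\le\sup_T\cE_K(\e,\{T\}).
\]
The right side tends to zero by Theorem \ref{T1}, and the LDP follows.

\textbf{(ii)} Suppose that the LDP holds for the sensor $h_*$, with some rate function $V'$. We show that \eqref{M} holds. Fix $T$ and $\psi\in L^2([-T,0])$, and put $\nu=\pi^\psi_{-T,0}$.

Let $p$ be the $\mu$-density of the conditional law of $X_{-T}$ given $\sY_{-\infty,-T}$. By Bayes' formula, $\pi_*^\e$ is the normalized marginal at time $0$ of $p(\omega_{-T})L^\e_{-T,0}\bP$. Add the drift $\psi/\sqrt\e$ to $W$ on $[-T,0]$. This multiplies the weight by $L^\psi_{-T,0}$. By \eqref{norm}, the resulting filter is within $C\,\bE|p(\omega_{-T})L^\e_{-T,0}-1|$ of $\nu$, where $C$ does not depend on $\e$. Since $p$ is independent of the increments of $W$ on $[-T,0]$,
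\[
\E\bE|p(\omega_{-T})L^\e_{-T,0}-1|\le2\E\|\pi_*^\e-\mu\|+\sup_\omega\E\big[e^{M_{[-T,0]}(\omega)+3\e T/2}-1\big].
\]
The right side tends to zero with $\e$. The added drift costs relative entropy $\|\psi\|_2^2/(2\e)$. Hence \eqref{ent} gives, for every $\delta>0$,
\[
\liminf_{\e\to0}\e\log\Q(\|\pi_*^\e-\nu\|\le\delta)\ge-\tfrac12\|\psi\|_2^2 .
\]

The LDP upper bound and lower semicontinuity now imply $V'(\nu)\le\frac12\|\psi\|_2^2$. So the measures $\pi^\psi_T$, with $T\ge0$ and $\|\psi\|_2\le K$, lie in a compact subset of $\cP_\mu$. Their densities are therefore uniformly integrable, which gives (UI). Lemma \ref{nec} yields \eqref{M}.

\textbf{(iii)} Some coordinate $h^i$ has positive variance under $\mu$. The process $h^i(X_v)$ is continuous in $L^2(\Q)$, as one sees by approximating $h^i$ in $L^2(\mu)$ by bounded continuous functions. For small $r>0$, therefore,
\[
\int_{1-r}^1\mathrm{Cov}(h^i(X_1),h^i(X_v))\,\dd v>0 .
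\]
This integral is the derivative of $\pi_1^\psi(h^i)$ at $\theta=0$ along $\psi=\theta e_i1_{[1-r,1]}$. So there is $\psi$ supported in $[0,1]$ with $\|\psi\|_2^2<a$ and $\|\pi_1^\psi-\mu\|=:4\delta>0$.

Let $J=[0,e^{a/\e}]$. By Lemma \ref{memory}(ii) with large $\lambda$, there is $n$ such that $\Q(d_J(\pi^\e,\pi^{\e,[n]})>\delta)\le e^{-1/\e}$ for small $\e$. Put $t_k=2\ell nk$ for $k\ge1$. Given $X$, the variables $\pi^{\e,[n]}_{t_k}$ are independent. Translate $\psi$ to $[t_k-1,t_k]$, and apply \eqref{shift}, Lemma \ref{gauss} and \eqref{ent} conditionally on $X$. For small $\e$, uniformly in $k$ and $X$, we get
\[
\Q\big(\|\pi^{\e,[n]}_{t_k}-\mu\|>2\delta\mid X\big)\ge e^{-a/(2\e)} .
\]
Consequently
\[
\Q(d_J(\pi^\e,\mu)\le\delta)\le e^{-1/\e}+\big(1-e^{-a/(2\e)}\big)^{\lfloor e^{a/\e}/(2\ell n)\rfloor}\le2e^{-1/\e}.
\]
For $G=\min(1,d_J(\cdot,\mu)/\delta)$ this gives $\E e^{-G(\pi^\e)/\e}\le3e^{-1/\e}$. The infimum in the definition of $\cE_K$ is $0$, attained at the zero control. This proves (iii) with $K=1/\delta$.
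\end{proof}

\section{Proof of Theorem \ref{T3}}\label{S7}

Assume $(\mathbf H)$ and $(\mathbf H_\alpha)$. Put $\gamma=\alpha/(2-\alpha)$ and $b(t,x)=b_1(t,x,\mu_t)$. Then $\gamma>1/2$ exactly when $\alpha>2/3$, and $\gamma/(1-\gamma)=\alpha/(2-2\alpha)$.

The rate in the next lemma is well known for time-homogeneous diffusions \cite{DFG}. Our drift depends on time, so we give a proof. It combines reflection coupling with a Lyapunov function, as in \cite{EGZ}.

\begin{lemma}\label{mix}
The family $(\mu_t)_{t\ge0}$ is tight, and $\beta(t)\le Ce^{-ct^\gamma}$.
\end{lemma}
\begin{proof}
\textbf{Step 1. Moments.} For $R_0$ large and $c_1$ small, the drift of $|X|$ is at most $-c_1|X|^{\alpha-1}$ when $|X|\ge R_0$. Let $\rho$ have drift $-c_1\rho^{\alpha-1}$, be reflected upwards at $R_0$, and be driven by the Brownian motion that drives $|X|$. Its stationary density on $[R_0,\infty)$ is proportional to $e^{-2c_1r^\alpha/\alpha}$. By concavity of $r^\alpha$, the stationary tail at $r\ge R_0$ is at least $e^{-2c_1(r^\alpha-R_0^\alpha)/\alpha}$. After decreasing $c_1$ and increasing $R_0$, we may thus take $\rho$ stationary with $\rho_0\ge|X_0|$.

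While $|X|>\rho$ we have $\dd(|X|-\rho)\le C(|X|-\rho)\dd t$. Gronwall's lemma shows that $|X|\le\rho$ at all times. So $U(x)=e^{a\la x\ra^\alpha}$ satisfies $\sup_t\mu_t(U^2)<\infty$ for small $a>0$. For small $a$, direct differentiation also gives
\[
\tfrac12\Delta U+b\cdot\nabla U\le C-cw,\qquad w(x):=\la x\ra^{2\alpha-2}U(x).
\]

\textbf{Step 2. Coupling.} Start two copies $X,X'$ from $\mu_s\otimes\mu_s$ at time $s$, and couple them by reflection until their meeting time $\tau$. Before $\tau$, the process $Z=|X-X'|$ has drift at most $2\|b\|_\infty$ and quadratic variation $4\,\dd t$. With $\kappa=\|b\|_\infty+1$, the drift of $1-e^{-\kappa Z}$ is at most $-e^{-\kappa Z}$. Since $w(x)\to\infty$ as $|x|\to\infty$, we can choose $A$ so large that
\[
\Psi=U(X)+U(X')+A(1-e^{-\kappa Z})
\]
has drift at most $-c(w(X)+w(X'))$ before $\tau$.

Let $R\ge1$. On $\{\la X\ra\vee\la X'\ra\le R\}$, this drift is at most $-\kappa_R\Psi$, where $\kappa_R=cR^{2\alpha-2}$. On the complement the drift is negative, and by Step 1 the expectation of $\Psi$ over the complement is at most $Ce^{-aR^\alpha}$. It\^o's formula for $e^{\kappa_R(v-s)}\Psi_v$, stopped at $\tau\wedge(s+t)$, therefore gives
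\[
\Q(\tau>s+t)\le\E[\Psi_{s+t};\tau>s+t]\le Ce^{-cR^{2\alpha-2}t}+Ce^{-aR^\alpha}.
\]
The constants do not depend on $s$. Take $R=t^{1/(2-\alpha)}$ and use the coupling inequality.
\end{proof}

From now on $h(x)=\la x\ra^{-2}$, unless stated otherwise. Put
\[
A_{t,\eta}=\Big\{\omega:\int_0^th(\omega_v)\,\dd v\le\eta t\Big\}.
\]

\begin{lemma}\label{exc}
There is $C_1$ such that $\bP(A_{t,\eta})\ge e^{-C_1t^\gamma}$ for every $\eta>0$ and all $t\ge t_0(\eta)$.
\end{lemma}
\begin{proof}
Let $\phi(v)=(1+v)^{1/(2-\alpha)}-1$, and let $\bP'$ be the law of $X_0+\phi(v)e_1+B_v$. Since $1/(2-\alpha)>1/2$, the probability that $|X_0+B_v|>\phi(v)/2$ decays faster than any power of $v$. Hence $\bE'h(\omega_v)\to0$, and so $\bP'(A_{t,\eta})\to1$. For the same reason,
\[
\dot\phi(v)^2+\bE'|b(v,\omega_v)|^2\le C(1+v)^{(2\alpha-2)/(2-\alpha)}=C(1+v)^{\gamma-1}.
\]
By Girsanov's theorem, the entropy of $\bP'$ relative to $\bP$ on $[0,t]$ is
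$\frac12\bE'\int_0^t|\dot\phi(v)e_1-b(v,\omega_v)|^2\dd v\le Ct^\gamma$. Now apply \eqref{ent}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}}]
\textbf{Step 1. The threshold.} Lemma \ref{mix} gives $\beta(t)\to0$, and it gives \eqref{M} when $\alpha>2/3$. Let $\alpha\le2/3$ for the rest of the proof, so that $\gamma\le1/2$. By tightness, $2\eta:=\inf_v\mu_v(h)>0$. If the time-uniform LDP held for $h$, Lemmas \ref{ui} and \ref{avg} would give $\bP(A_{t,\eta})\le2e^{-\lambda\sqrt t}$ for every $\lambda$ and large $t$. This contradicts Lemma \ref{exc}. By Theorem \ref{T1}, \eqref{M} fails as well.

\textbf{Step 2. The upper bound.} In this step the sensor is arbitrary. By Lemma \ref{mix}, \eqref{rate} holds for some $\lambda$. Lemma \ref{memory}(ii) provides $n$ with
\[
\sup_T\Q\big(\|\pi^\e_T-\pi_T^{\e,[n]}\|>\delta/2\big)\le\exp\big(-c\e^{-\gamma/(1-\gamma)}\big)
\]
for small $\e$. By \eqref{shift} and Lemma \ref{gauss}, $\sup_T\Q(\|\pi_T^{\e,[n]}-\mu_T\|>\delta/2)\le4e^{-c/\e}$. Since $\gamma/(1-\gamma)\le1$, the upper bound in \eqref{speed} follows.

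\textbf{Step 3. The lower bound.} Fix $\eta>0$, and define $t$ by $C_1t^\gamma=\eta\e t$. Then $t^\gamma$ and $\e t$ are both of order $\e^{-\gamma/(1-\gamma)}$. Write $A=A_{t,\eta}$ and $\bar h_v=\bE[h(\omega_v)\mid A]$. Restrict $\bE L^\e_{0,t}$ to $A$, and apply Jensen's inequality and Lemma \ref{exc}. Since $h^2\le h$, for small $\e$ we get
\begin{equation}\label{jensen}
\log\bE L^\e_{0,t}\ge-C_1t^\gamma+\sqrt\e\int_0^t\bar h_v\,\dd Y_v-\tfrac12\eta\e t .
\end{equation}
Compare this with \eqref{mass}, using $\dd Y=\sqrt\e h(X)\dd v+\dd W$ and $|\hat h-\bar h|\le1$. On $\{X\in A\}$ we obtain
\[
\frac\e2\int_0^t\hat h_v^2\,\dd v\le\frac52\eta\e t+\sqrt\e\int_0^t(\hat h_v-\bar h_v)\,\dd W_v .
\]

Given $X$, the last term is centered and has variance at most $\e t$. It exceeds $\eta\e t/2$ with conditional probability at most $4/(\eta^2\e t)$, which is less than $1/2$ for small $\e$. So $\int_0^t\hat h_v^2\dd v\le6\eta t$ with probability at least $\frac12\bP(A)$. On that event, $\hat h_v^2\le12\eta$ on at least half of $[0,t]$. By Fubini's theorem there is a deterministic $T\le t$ with
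\[
\Q\big(\pi_T^\e(h)\le\sqrt{12\eta}\big)\ge\tfrac14e^{-C_1t^\gamma}\ge\exp\big(-C\e^{-\alpha/(2-2\alpha)}\big).
\]

We have $\pi_T^\e(|x|\le R)\le(1+R^2)\pi_T^\e(h)$, so a small $\eta$ gives the last assertion of the theorem. Finally, choose $R$ with $\inf_T\mu_T(|x|\le R)>(1+\delta)/2$. Applying that assertion with $(1-\delta)/2$ in place of $\delta$ gives the lower bound in \eqref{speed}.
\end{proof}

\begin{remark}\rm
Our theorems are stated under the physical measure $\Q$. The argument of \cite{QZ} is carried out under the reference measure, for which $Y$ is a Brownian motion. For long times the choice matters. Under the reference measure, with expectation $\tilde\E$, \eqref{mass} and \eqref{jensen} give
\[
\frac\e2\int_0^t\tilde\E\hat h_v^2\,\dd v\le C_1t^\gamma+\frac12\eta\e t\qquad\text{for all }t\ge t_0(\eta).
\]
Hence $\inf_T\tilde\E[\pi_T^\e(h)^2]=0$ for every $\e>0$ and every $\alpha\in(0,1)$, while $\inf_T\mu_T(h)>0$. Under that measure even the convergence of $\pi^\e_T$ to $\mu_T$ in probability is not uniform in time, although \eqref{M} holds for $\alpha>2/3$.
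\end{remark}

\end{document}
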